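\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=2.7cm]{geometry}
\usepackage[authoryear,round]{natbib}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{col}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\pto}{\overset{P}{\to}}
\newcommand{\bb}{\mathfrak{b}}

\title[Sharp balance condition for the jump intensity]{The Sharp Balance Condition for Inference on the Jump Intensity of Jump-Diffusion Processes with Unknown Jump Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Nishikawa, Kawai and Uchida proved normal and $\chi^2$ limits for threshold quasi-likelihood inference on jump-diffusions when the sampling step satisfies $nh_n^{1+\delta}\to0$ for some $\delta<1$. We determine how far this condition can be relaxed for the jump intensity by any procedure which, like theirs for this parameter, does not use the shape of the jump density. We treat $d$-dimensional processes with Lipschitz coefficients, a dissipative drift, uniformly bounded and non-degenerate noise coefficients, and a fixed initial law. For L\'evy densities of order $|z|^{1-d}$ at the origin, the answer is $nh_n^2\log(1/h_n)\to0$. Under this condition a logarithmic threshold gives both limits. Without it, every estimator fails to have a limit distribution at rate $\sqrt{nh_n}$ for some fixed density. Moreover, for every asymptotically valid test and every local alternative, there is then a fixed density for which the limiting power along a subsequence is at most the level. For scalar processes whose L\'evy density is Lipschitz at the origin and whose jump coefficient is linear there up to a quadratic error, the answer is $nh_n^3\log^2(1/h_n)\to0$. Finally, we find the exact range of the three threshold exponents in their asymptotic normality theorem without truncation function. Their restriction $\rho_1>1/5$ is unnecessary, and a non-Gaussian limit appears at a corner of the true range.
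\end{abstract}

\maketitle

\section{Introduction}
Let $X=(X_t)_{t\ge0}$ be the $d$-dimensional solution, on a stochastic basis $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},P)$, of
\begin{equation}\label{model}
dX_t=b(X_{t-})dt+a(X_{t-})dW_t+\int_E c(X_{t-},z)\,p(dt,dz).
\end{equation}
Here $W$ is a standard Brownian motion of any dimension, $E=\R^d\setminus\{0\}$, and $p$ is a Poisson random measure with compensator $f(z)dzdt$. We write $f=\lambda F$, where $\lambda=\lambda_f\in(0,\infty)$ is the jump intensity and $F$ is a probability density. The variables $X_0$, $W$ and $p$ are independent, and the law of $X_0$ does not depend on $f$. We observe $X_{ih_n}$ for $0\le i\le n$, where $h_n\to0$ and $nh_n\to\infty$. Limit theorems in this setting usually need a balance condition, which prevents $h_n$ from decreasing too slowly. Our question is which balance condition is necessary for inference on $\lambda$.

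Threshold methods treat an increment as a jump when it exceeds $Dh_n^\rho$; see also \citet{Man}. \citet{SY} built a quasi-likelihood on this rule and proved asymptotic normality under $nh_n^2\to0$, for densities that vanish to high order at the origin. \citet{OY} allowed more general densities when $n^{-3/5}\le h_n\le n^{-4/7}$. \citet{NKU}, abbreviated NKU below, assumed $f(z)=O(|z|^{1-d})$ at the origin and $nh_n^{1+\delta}\to0$ for some $\delta\in(0,1)$. They gave the diffusion, jump and drift parts separate exponents $\rho_1,\rho_2,\rho_3<1/2$. When no truncation function is needed, they obtained asymptotic normality and a $\chi^2$ test under
\begin{equation}\label{NKUrange}
\rho_1>\tfrac15,\qquad \rho_1\ge\tfrac{1+\delta}6,\qquad\rho_2\ge\tfrac\delta2,\qquad\rho_3\ge\tfrac\delta4 .
\end{equation}
For the drift alone, weaker balance conditions are due to \citet{GLM} and \citet{AG}. All of these conditions are sufficient ones. The local asymptotic normality of \citet{OU} bounds the asymptotic variance, but does not show that any balance condition is needed.

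In the family $\{\lambda F\}_{\lambda>0}$, the estimator and the test statistic of NKU without truncation function do not involve $F$. We show that for procedures with this property, under the assumptions of Section~\ref{s2} and for $f(z)=O(|z|^{1-d})$, the condition
\begin{equation}\label{sharp}
nh_n^2\log(1/h_n)\to0
\end{equation}
is necessary and sufficient for a limit theorem at rate $\sqrt{nh_n}$. In particular, the classical condition $nh_n^2\to0$ is not enough. Sufficiency is a short calculation, and the main result is necessity. It holds for every choice of the coefficients, even if they are known. It is also pointwise: the density at which a given procedure fails does not change with $n$. The same condition separates full local power from no local power in testing. We also determine the exact range that replaces \eqref{NKUrange}.

The closest lower bounds that we know concern independent observations or L\'evy processes. \citet{GES} found the minimax rate for the mass of an atom under Gaussian noise of fixed variance. \citet{JR} treated volatility on a fixed time interval, and \citet{CDM} bounded the total variation distance between the small jumps of a L\'evy process and Gaussian noise. The logarithm in \eqref{sharp} reflects the fact that rare shifts of a Gaussian variable remain undetectable up to a multiple of $\sqrt{\log n}$ \citep{Ing,DJ}. To transfer this fact to \eqref{model}, we adapt the coupling by change of measure of \citet{Wang}, with a control that starts to imitate a jump before it occurs. Passing to one fixed density through a random series is a device from density estimation \citep{Dev,Bir}. Logarithmic thresholds come from \citet{FN}, and \citet{FLN} used the increments just above the threshold to estimate the jump density at the origin.

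Section~\ref{s2} lists notation and assumptions. Estimation is treated in Section~\ref{s3} and testing in Section~\ref{s4}. Section~\ref{s5} studies the L\'evy-OU model and the threshold exponents. All proofs are in Section~\ref{s6}.

\section{Notation and assumptions}\label{s2}
The following conventions apply throughout.
\begin{enumerate}
\item[1.] We write $h=h_n$, $T=T_n=nh$, $t_i=ih$ and $\Delta X_i=X_{t_i}-X_{t_{i-1}}$. The number of jumps in $(t_{i-1},t_i]$ is $J_i$, and $N_T=\sum_{i=1}^nJ_i$.
\item[2.] $P_f^n$ is the law of the data, $\E_f$ is expectation under $f$, and $P^f_\ell(x,\cdot)$ is the transition law over time $\ell$.
\item[3.] We put $\|P-Q\|=\int|dP-dQ|$ and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $H^2\le\|P-Q\|\le2H$, and that $H^2\le\int(dQ/dP-1)^2dP$ if $Q\ll P$.
\item[4.] $\phi$ is the standard normal density on $\R^d$, and $C$ is a positive constant whose value may vary.
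\item[5.] Estimators and tests are measurable functions of the data, and tests take values in $[0,1]$. They may depend on $a,b,c$ and the initial law, but not on $f$.
\end{enumerate}

Fix $\nu\in(0,2]$. For $K\ge1$, let $\mathscr F_\nu(K)$ be the set of $f\ge0$ such that $\lambda_f>0$, $\int(1+|z|^4)f(z)dz\le K$ and, for some $f_\circ\in[0,K]$,
\[
|f(z)-f_\circ|\le K|z|^{\nu-d}\qquad(0<|z|\le1/K).
\]
Put $\mathscr F_\nu=\bigcup_K\mathscr F_\nu(K)$. The counterexamples will lie in the subclass $\mathscr S_\nu$ of functions $\kappa\phi+g$, where $\kappa>0$ and $g\ge0$ is infinitely differentiable on $E$, vanishes for $|z|\ge1$, and satisfies $g(z)+|z||\nabla g(z)|\le C|z|^{\nu-d}$.

The conditions on the coefficients involve a constant $C_0\ge1$. We set $S=aa^\top$.
\begin{enumerate}
\item[{\bf[H1]}] $|a(x)-a(y)|+|b(x)-b(y)|\le C_0|x-y|$ and $|c(x,z)-c(y,z)|\le C_0|z||x-y|$.
\item[{\bf[H2]}] $C_0^{-1}I\le S(x)\le C_0I$ and $C_0^{-1}|z|\le|c(x,z)|\le C_0|z|$.
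\item[{\bf[H3]}] $x^\top b(x)\le C_0-C_0^{-1}|x|^2$ and $\E|X_0|^4<\infty$.
\item[{\bf[H4]}] If $\nu>d$, which forces $d=1$, there is a function $c_1$ with $|c(x,z)-c_1(x)z|\le C_0z^2$ for $|z|\le1$.
\end{enumerate}
The balance condition is the following.
\begin{enumerate}
\item[{\bf[B]}] $\bb_n:=nh\,\{h\log(1/h)\}^{\nu}\to0$.
\end{enumerate}

\begin{rmk}
For $\nu=1$, the restriction at the origin is that of assumption [A5] of NKU, and {\bf[B]} is \eqref{sharp}. The step $h=n^{-1/2}(\log n)^{-\kappa}$ satisfies it exactly when $\kappa>1/2$, and never satisfies the balance condition of NKU.
\end{rmk}

\begin{rmk}\label{rLip}
For $d=1$ and $\nu=2$, the class contains the Lipschitz densities with a finite fourth moment, and {\bf[B]} reads $nh^3\log^2(1/h)\to0$. In this case $|(\log f)'(z)|\le C(1+|z|)$ for $f\in\mathscr S_2$. Hence, when $c(x,z)=z$, our counterexamples satisfy both [A5] and the smoothness assumption [A13]-(i) of NKU.
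\end{rmk}

\section{Quasi-maximum likelihood estimation}\label{s3}
\subsection{The estimator with a logarithmic threshold}
Fix $D\ge4\sqrt{dC_0}$ and let $u=D\sqrt{h\log(1/h)}$. If $\nu\le d$, we use the ordinary filter $w(y)=\one_{\{|y|\le1\}}$. If $\nu>d$, let $w$ be the even continuous function which equals $1$ on $[0,1]$, $-5/2$ at $3/2$ and $0$ on $[2,\infty)$, and is linear in between. This signed filter satisfies $\int w=0$, so the increments just above the threshold compensate for the jumps missed below it. Put
\[
l_n(\lambda)=\sum_{i=1}^n\{1-w(\Delta X_i/u)\}\log\lambda-\lambda T,\qquad
\check\lambda_n=\frac1T\sum_{i=1}^n\{1-w(\Delta X_i/u)\}.
\]
Then $\check\lambda_n$ maximizes $l_n$ whenever it is positive. With the ordinary filter, $l_n$ is the jump part of the quasi-log likelihood of NKU for the family $\{\lambda F\}$ with threshold $u$, up to a term free of $\lambda$.

\begin{thm}\label{upper}
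Assume {\bf[H1]}--{\bf[H4]}. For every $K$ there is $C$ such that, for large $n$,
\[
\sup_{f\in\mathscr F_\nu(K)}\E_f\bigl[\sqrt T\,|\check\lambda_n-N_T/T|\bigr]\le C\bigl(\bb_n^{1/2}+u^{(\nu\wedge d)/2}\bigr).
\]
Hence, for every $f\in\mathscr F_\nu$, the sequence $\sqrt T(\check\lambda_n-\lambda_f)$ is tight if $\bb_n$ is bounded, and converges in distribution to $N(0,\lambda_f)$ under {\bf[B]}.
\end{thm}

Thus, under {\bf[B]}, $\check\lambda_n$ is equivalent to the maximum likelihood estimator $N_T/T$ based on a continuous record.

\subsection{Necessity of the balance condition}
The lower bound also covers moments of the jump distribution. Let $\vartheta(f)$ be either $\lambda_f$ or $\int\psi f/\lambda_f$, where $\psi$ is continuous on $\R^d$, has polynomial growth, and satisfies $\psi(0)\ne\int\psi\phi$.

\begin{thm}\label{lower}
Assume {\bf[H1]} and {\bf[H2]}, and let $\tilde\vartheta_n$ be any sequence of estimators.
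\begin{enumerate}
\item[(i)] If {\bf[B]} fails, there is $f\in\mathscr S_\nu$ under which $\sqrt T(\tilde\vartheta_n-\vartheta(f))$ does not converge in distribution.
\item[(ii)] If $\bb_n$ is unbounded, there is $f\in\mathscr S_\nu$ under which this sequence is not tight.
\end{enumerate}
\end{thm}

The two theorems together give the following characterization.

\begin{col}
Assume {\bf[H1]}--{\bf[H4]}. An estimator $\tilde\lambda_n$ for which $\sqrt{nh}(\tilde\lambda_n-\lambda_f)$ has a limit distribution under every $f\in\mathscr F_\nu$ exists if and only if $\bb_n\to0$. One for which this sequence is tight under every $f\in\mathscr F_\nu$ exists if and only if $\bb_n=O(1)$.
\end{col}

\begin{rmk}
Theorem~\ref{lower} applies to any number of thresholds and to data-driven thresholds. It does not apply to a procedure that knows $F$ near the origin, or a parametric form for it, and uses this knowledge to account for the missed jumps.
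\end{rmk}

\begin{rmk}
In the simulations of NKU, the intensity and the variance of the centred jump distribution are the two parameters most sensitive to the threshold. This agrees with Theorem~\ref{lower}, which covers $\psi(z)=z^2$ but not $\psi(z)=z$.
\end{rmk}

\section{Quasi-likelihood ratio test}\label{s4}
Given $\lambda_0>0$, we test $H_0:\lambda=\lambda_0$ against $H_1:\lambda\ne\lambda_0$ with
\[
\Lambda_n=2\{l_n(\check\lambda_n)-l_n(\lambda_0)\}=2T\{\check\lambda_n\log(\check\lambda_n/\lambda_0)-\check\lambda_n+\lambda_0\},
\]
where $\Lambda_n=\infty$ if $\check\lambda_n\le0$. The local alternatives are $\lambda_n(v)=\lambda_0+v/\sqrt T$.

\subsection{Asymptotic distribution under the balance condition}
\begin{thm}\label{testupper}
Assume {\bf[H1]}--{\bf[H4]} and {\bf[B]}. Let $F\in\mathscr F_\nu$ be a probability density and let $v\in\R$. Under $f=\lambda_n(v)F$, the statistic $\Lambda_n$ converges to the noncentral $\chi^2_1$ distribution with noncentrality $v^2/\lambda_0$. In particular, $\Lambda_n\dto\chi_1^2$ under $H_0$. Under $f=\lambda F$ with fixed $\lambda\ne\lambda_0$, we have $\Lambda_n\pto\infty$.
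\end{thm}

\subsection{Loss of power without the balance condition}
The limiting power in Theorem~\ref{testupper} tends to one as $|v|\to\infty$. No such guarantee survives when {\bf[B]} fails, even if $\bb_n$ tends to a small positive constant.

\begin{thm}\label{testlower}
Assume {\bf[H1]} and {\bf[H2]}, and suppose that {\bf[B]} fails. Let $\Phi_n$ be tests such that $\limsup_n\E_{\lambda_0F}\Phi_n\le\varepsilon$ for each fixed probability density $F\in\mathscr S_\nu$. Then, for every $v\ne0$, there is a probability density $F\in\mathscr S_\nu$ with
\[
\liminf_{n\to\infty}\E_{\lambda_n(v)F}\Phi_n\le\varepsilon .
\]
\end{thm}

\begin{rmk}
NKU start $X$ from its invariant law $\pi_f$. Theorems~\ref{lower} and \ref{testlower} remain true in that case, provided that
\[
\gamma_K(t):=\sup_{f\in\mathscr F_\nu(K)}\|P_t^f(0,\cdot)-\pi_f\|\to0\qquad(t\to\infty)
\]
for every $K$. Indeed, the proofs compare densities $f$ and $f+g$ in a single class $\mathscr F_\nu(K)$, with $g\ge0$ and $\int g\to0$. The initial laws add at most $\|\pi_f-\pi_{f+g}\|\le\inf_t\{2\gamma_K(t)+2t\int g\}\to0$ to the total variation distance.
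\end{rmk}

\section{An example and the exact range of the thresholds}\label{s5}
We now examine the adaptive estimator of NKU itself, in a fixed parametric model. Let $X$ be the stationary L\'evy-OU process
\[
dX_t=-\beta X_{t-}dt+\alpha\,dW_t+\int_Ez\,p(dt,dz),\qquad \alpha,\beta>0,\quad f=\lambda F .
\]
\begin{enumerate}
\item[{\bf[H5]}] $f$ is bounded, has moments of all orders, and has one-sided limits $f_+\ne f_-$ at the origin. Moreover $\int zf(z)dz\ne0$.
\end{enumerate}
An example is
\begin{equation}\label{kou}
F(z)=\tfrac23e^{-z}\one_{\{z>0\}}+\tfrac13e^{z}\one_{\{z<0\}} .
\end{equation}
Put $\mu_k=\E X_0^k$, so that $\mu_1=\beta^{-1}\int zf\ne0$. For thresholds $u_1,u_2,u_3$ depending on $n$, let $I_{ij}=\one_{\{|\Delta X_i|\le u_j\}}$ and $n_1=\sum_iI_{i1}$. The adaptive estimators are
\[
\check\alpha_n^2=\frac1{n_1h}\sum_i(\Delta X_i)^2I_{i1},\qquad
\check\lambda_n=\frac1T\sum_i(1-I_{i2}),\qquad
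\check\beta_n=-\frac{\sum_iX_{t_{i-1}}\Delta X_iI_{i3}}{h\sum_iX_{t_{i-1}}^2I_{i3}} .
\]
The joint quasi-log likelihood is, up to a constant,
\[
L_n(\alpha,\beta,\lambda)=-\frac12\sum_i\Bigl\{\frac{(\Delta X_i+\beta hX_{t_{i-1}})^2}{\alpha^2h}+\log\alpha^2\Bigr\}I_{i1}+T\check\lambda_n\log\lambda-\lambda T .
\]

\begin{thm}\label{OU}
Assume {\bf[H5]}, $nh^2\to0$, and $4\alpha\sqrt{h\log(1/h)}\le u_j\to0$ for $j=1,2,3$.
\begin{enumerate}
\item[(i)] $\sqrt n(\check\alpha_n^2-\alpha^2)\dto N(0,2\alpha^4)$ if and only if $\min\{Tu_1,\,nu_1^6\}\to0$.
\item[(ii)] $\sqrt T(\check\lambda_n-\lambda)\dto N(0,\lambda)$ if and only if $Tu_2^2\to0$.
\item[(iii)] $\sqrt T(\check\beta_n-\beta)\dto N(0,\alpha^2/\mu_2)$ if and only if $Tu_3^4\to0$.
\item[(iv)] If all three conditions hold, the convergence is joint with independent limits, and
\[
2\{L_n(\check\alpha_n,\check\beta_n,\check\lambda_n)-L_n(\alpha,\beta,\lambda)\}\dto\chi_3^2 .
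\]
\item[(v)] If $h=n^{-5/6}$ and $u_1=h^{1/5}$, then
\[
\sqrt n(\check\alpha_n^2-\alpha^2)\dto \mathcal Z+\sum_{k=1}^{\mathcal N}\mathcal U_k^2,
\]
where $\mathcal Z\sim N(0,2\alpha^4)$, $\mathcal N$ is Poisson with mean $f_++f_-$, the $\mathcal U_k$ are uniform on $(0,1)$, and all these variables are independent.
\end{enumerate}
\end{thm}

When all thresholds are of order $\sqrt{h\log(1/h)}$, the three conditions reduce to \eqref{sharp}. For power thresholds we obtain the exact form of \eqref{NKUrange}. In the next statement the labels [A1]--[A13], [B2] and [B3] are those of NKU, and [B3] is $nh^{1+\delta}\to0$.

\begin{col}\label{range}
Fix $\delta\in(0,1)$ and thresholds $D_jh^{\rho_j}$ with $D_j>0$ and $\rho_j\in(0,\frac12)$. The normal limit in Theorem~3.2 of NKU holds for every model satisfying [A1]--[A12] and [A13]-(i), and every sampling scheme satisfying [B2] and [B3], if and only if
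\begin{equation}\label{exact}
\rho_1\ge\min\Bigl\{\delta,\frac{1+\delta}6\Bigr\},\qquad\rho_2\ge\frac\delta2,\qquad\rho_3\ge\frac\delta4 .
\end{equation}
\end{col}

\begin{rmk}
The two terms in the minimum have different origins. If $\rho_1\ge\delta$, then with probability tending to one no jump is missed. If $\rho_1\ge(1+\delta)/6$, many jumps may be missed, but their total effect is negligible. The two lines cross at $\delta=\rho_1=1/5$, which is the situation of Theorem~\ref{OU}(v).
\end{rmk}

\section{Proofs}\label{s6}
\subsection{Proofs for Section~\ref{s3}}
\subsubsection{Preliminary results}
In this part we assume {\bf[H1]} and {\bf[H2]} and put $C_*=2C_0(C_0^2+1)$. For a starting point $x$, let $Y^0$ solve \eqref{model} without jumps. Let $Y^{\tau,z}$ be the solution with the same $W$ and a single jump, at time $\tau$ with mark $z$.

\begin{lemma}\label{coupling}
Let $x\in\R^d$, $\ell\in(0,1]$ and $r>0$. Let $\tau$ be uniform on $(0,\ell)$ and let $Z$ be a random mark with $|Z|\le r$, where $\tau,Z,W$ are independent. Denote the laws of $Y^0_\ell$ and $Y^{\tau,Z}_\ell$ by $P_0$ and $Q$. Then there is a probability measure $\tilde Q\ll P_0$ such that
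\[
\|Q-\tilde Q\|\le C\ell,\qquad\int\Bigl(\frac{d\tilde Q}{dP_0}\Bigr)^2dP_0\le e^{C_*r^2/\ell},
\]
where $C$ depends only on $C_0$ and the dimensions.
\end{lemma}

\begin{proof}
We condition on $\tau$ and $Z=z$, and write $Y=Y^{\tau,z}$. Let $x_t$ solve $\dot x_t=b(x_t)$ with $x_0=x$, and put $\bar c=c(x_\tau,z)$. This is a deterministic forecast of the jump. Since $a$ is bounded and $b$ is Lipschitz, $\|Y_{\tau-}-x_\tau\|_{L^4}\le C\sqrt\ell$. Therefore
\begin{equation}\label{forecast}
|\bar c|\le C_0r,\qquad\|c(Y_{\tau-},z)-\bar c\|_{L^4}\le Cr\sqrt\ell .
\end{equation}
Define a continuous process $U$ on $[0,\ell)$ by $U_0=x$ and
\[
dU_t=\{b(U_t)+V_t\}dt+a(U_t)dW_t,\qquad V_t=\frac{Y_t-U_t+\bar c\,\one_{\{t<\tau\}}}{\ell-t}.
\]
On compact subintervals the coefficients are Lipschitz in $U$, so there is a unique solution, and it has finite moments. By It\^o's formula, $V_t=\bar c/\ell+R_t$ with
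\[
R_t=\int_0^t\frac{\{b(Y_s)-b(U_s)\}ds+\{a(Y_s)-a(U_s)\}dW_s}{\ell-s}+\frac{c(Y_{\tau-},z)-\bar c}{\ell-\tau}\one_{\{t\ge\tau\}} .
\]
The definition of $V$ also gives
\[
\frac{|Y_s-U_s|}{\ell-s}\le|R_s|+\frac{2C_0r}{\ell-s\wedge\tau}.
\]
Put $k(t)=\|\sup_{s\le t}|R_s|\|_{L^4}^2$. The Burkholder--Davis--Gundy and Minkowski inequalities and \eqref{forecast} yield
\[
k(t)\le C\int_0^tk(s)ds+\frac{Cr^2\ell}{(\ell-t\wedge\tau)^2}.
\]
The last term is nondecreasing in $t$, so Gronwall's inequality gives $k(t)\le Cr^2\ell/(\ell-t\wedge\tau)^2$. In particular $V$ is almost surely bounded on $[0,\ell)$, and hence $U_t\to Y_\ell$ as $t\uparrow\ell$. Furthermore,
\[
\Bigl\|\int_0^\ell|R_t|^2dt\Bigr\|_{L^2}\le\int_0^\ell k(t)dt\le\frac{Cr^2\ell}{\ell-\tau}.
\]
Let $B=2(C_0^2+1)r^2/\ell$. Since $\int_0^\ell|V|^2\le2C_0^2r^2/\ell+2\int_0^\ell|R|^2$, Chebyshev's inequality shows that
\begin{equation}\label{fail}
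P\Bigl(\int_0^\ell|V_t|^2dt\ge B\Bigr)\le P\Bigl(\int_0^\ell|R_t|^2dt\ge\frac{r^2}\ell\Bigr)\le1\wedge\Bigl(\frac{C\ell^2}{\ell-\tau}\Bigr)^2 .
\end{equation}
The average of the right-hand side over $\tau$ is $\int_0^1\{1\wedge(C\ell/y)^2\}dy\le2C\ell$.

Now stop the control at $\sigma=\inf\{t:\int_0^t|V|^2\ge B\}\wedge\ell$. That is, let $\tilde U_0=x$ and
\[
d\tilde U_t=\{b(\tilde U_t)+V_t\one_{\{t<\sigma\}}\}dt+a(\tilde U_t)dW_t .
\]
Let $\tilde Q$ be the unconditional law of $\tilde U_\ell$. Outside the first event in \eqref{fail} we have $\tilde U_\ell=Y_\ell$, which proves the first bound.

For the second, put $\gamma_t=(a^\top S^{-1})(\tilde U_t)V_t\one_{\{t<\sigma\}}$, so that $\int_0^\ell|\gamma|^2\le C_0B=C_*r^2/\ell$. Let
\[
\mathcal E=\exp\Bigl(-\int_0^\ell\gamma_t^\top dW_t-\frac12\int_0^\ell|\gamma_t|^2dt\Bigr).
\]
By Girsanov's theorem, $\tilde U_\ell$ has law $P_0$ under $\mathcal E\,dP$. Also $\E\,\mathcal E^{-1}\le e^{C_*r^2/\ell}$, because $\mathcal E^{-1}$ is an exponential martingale at time $\ell$ multiplied by $\exp\int_0^\ell|\gamma|^2$. For bounded $\varphi$, the Cauchy--Schwarz inequality thus gives
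\[
|\E\varphi(\tilde U_\ell)|^2\le\E[\mathcal E\varphi(\tilde U_\ell)^2]\,\E\,\mathcal E^{-1}\le e^{C_*r^2/\ell}\int\varphi^2dP_0 .
\]
This bound persists after averaging over $(\tau,Z)$, and $L^2$ duality finishes the argument.
\end{proof}

\begin{prop}\label{hell}
Let $\lambda_f\le K$. Let $g\ge0$ be supported in $\{|z|\le r\}$ and have mass $m\in(0,1]$. Then, for all $x$ and all $\ell\in(0,1]$,
\[
H^2\bigl(P_\ell^f(x,\cdot),P_\ell^{f+g}(x,\cdot)\bigr)\le C\ell^2\bigl(m^2e^{C_*r^2/\ell}+m\bigr),
\]
where $C$ depends only on $K$, $C_0$ and the dimensions.
\end{prop}

\begin{proof}
Call the two laws $P$ and $P'$, put $q=m\ell$, and apply Lemma~\ref{coupling} with $Z$ of density $g/m$. Split the jumps under $f+g$ into independent $f$-jumps and $g$-jumps. Consider the event that there is no $g$-jump, and the event that there is one $g$-jump and no $f$-jump. They give
\[
P'=e^{-q}P+qe^{-q-\lambda_f\ell}Q+P'',
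\]
where $P''$ is a nonnegative measure of mass at most $q(q+K\ell)$. Hence $\bar P=(1-q)P+q\tilde Q$ satisfies $H^2(P',\bar P)\le\|P'-\bar P\|\le Cq\ell$. Since $P\ge e^{-K}P_0$, we also have
\[
H^2(P,\bar P)\le q^2\int\Bigl(\frac{d\tilde Q}{dP}-1\Bigr)^2dP\le q^2e^Ke^{C_*r^2/\ell}.
\]
The triangle inequality for $H$ gives the claim.
\end{proof}

\begin{prop}\label{hide}
Fix $\kappa,v,K>0$ and put $\eta_\kappa=\{\nu\kappa^{1/\nu}/(4C_*)\}^{1/2}$. As $n\to\infty$ through indices with $\bb_n\ge\kappa$,
\[
\sup_{f,g}\|P_f^n-P^n_{f+g}\|\to0 .
\]
The supremum is over all $f$ with $\lambda_f\le K$ and all $g\ge0$ with support in $\{|z|\le\eta_\kappa T^{-1/(2\nu)}\}$ and mass at most $v/\sqrt T$.
\end{prop}

\begin{proof}
Put $\ell_0=\nu(\kappa/T)^{1/\nu}/(2\log T)$. Then $\ell_0\log(1/\ell_0)\sim\frac12(\kappa/T)^{1/\nu}$, whereas $h\log(1/h)\ge(\kappa/T)^{1/\nu}$. Since $y\log(1/y)$ increases near zero, $\ell_0\le h$ for large $n$.

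Let $\ell=h/\lfloor h/\ell_0\rfloor\in[\ell_0,2\ell_0]$. The data form a subsample of the Markov chain with step $\ell$, which has $T/\ell$ transitions. If two kernels satisfy $H^2\le e\le 2$ at every starting point, then successive integration shows that the Hellinger affinity of $k$ transitions is at least $(1-e/2)^k$. The two chains therefore satisfy $H^2\le ke$.

With $r=\eta_\kappa T^{-1/(2\nu)}$ we have $C_*r^2/\ell\le\frac12\log T$. Proposition~\ref{hell} now gives
\[
H^2(P_f^n,P_{f+g}^n)\le CT\ell\Bigl(\frac{v^2}T\sqrt T+\frac v{\sqrt T}\Bigr)\le C\,\frac{T^{1/2-1/\nu}}{\log T},
\]
which tends to zero because $\nu\le2$.
\end{proof}

Both lower bounds use the following construction. Let $G$ be an infinitely differentiable probability density with compact support in $\{1/2<|z|<1\}$. Suppose that positive numbers $r_j,m_j$ satisfy
\begin{equation}\label{sparse}
r_1\le1,\qquad r_{j+1}\le r_j/2,\qquad\sup_jm_jr_j^{-\nu}<\infty,\qquad\sum_jm_j\le1/2 .
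\end{equation}
The functions $G_j=r_j^{-d}G(\cdot/r_j)$ are supported in disjoint annuli, on each of which $|z|$ is comparable to $r_j$. Consequently
\begin{equation}\label{member}
\kappa_0\phi+\sum_j\kappa_jm_jG_j\in\mathscr S_\nu\qquad\text{whenever }\kappa_0>0\text{ and }0\le\kappa_j\le1 .
\end{equation}
Let $d\omega$ be the fair coin-tossing measure on $\{0,1\}^{\mathbb N}$. We write $\omega^{j,e}$ for $\omega$ with its $j$th coordinate set to $e$. Coupling the Poisson measures gives $\|P^n_f-P^n_{f'}\|\le2T\int|f-f'|$, so the expectations below are measurable in $\omega$.

\subsubsection{Proof of Theorem~\ref{upper}}
\begin{proof}
All constants are uniform over $\mathscr F_\nu(K)$. By {\bf[H2]} and {\bf[H3]}, the generator $\mathcal A$ and the function $\mathcal V(x)=(1+|x|^2)^2$ satisfy $\mathcal A\mathcal V\le C-\mathcal V/C$, because the diffusion and jump terms are $O(1+|x|^3)$. Hence $\sup_t\E|X_t|^4\le C$.

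Let $\Omega_i$ be the event that $\int_{t_{i-1}}^{t_i}b(X_t)dt$ and $\int_{t_{i-1}}^{t_i}a(X_t)dW_t$ both have norm at most $u/2$. Markov's inequality and the exponential martingale inequality give
\[
P(\Omega_i^c)\le C(h/u)^4+2d\exp\{-u^2/(8dC_0h)\}\le Ch^2 .
\]
Put $\bar u=3C_0u$. On $\{J_i=1\}$ let $z_i$ be the mark of the jump, and set
\[
\chi_i=w(\Delta X_i/u)\one_{\{J_i=1,\,|z_i|\le\bar u\}} .
\]
On $\Omega_i$ we have $|\Delta X_i|\le u$ if $J_i=0$, and $|\Delta X_i|>2u$ if $J_i=1$ and $|z_i|>\bar u$. Thus $1-w(\Delta X_i/u)=J_i-\chi_i$ on $\Omega_i\cap\{J_i\le1\}$. Since $\E[J_i\one_{\{J_i\ge2\}}]\le Ch^2$, it follows that
\begin{equation}\label{reduce}
\E\Bigl|T\check\lambda_n-N_T+\sum_i\chi_i\Bigr|\le CTh\le CTu^\nu .
\end{equation}
Moreover $\E|\chi_i|+\E\chi_i^2\le Ch\int_{|z|\le\bar u}f\le Chu^{\nu\wedge d}$. As $\sqrt Tu^\nu=D^\nu\bb_n^{1/2}$, this proves the inequality when $\nu\le d$.

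Let $d=1<\nu\le2$. With $x=X_{t_{i-1}}$,
\[
\E[\chi_i\mid\mathcal F_{t_{i-1}}]=e^{-\lambda_fh}\int_0^h\!\int_{|z|\le\bar u}\E\,w\Bigl(\frac{Y_h^{\tau,z}-x}u\Bigr)f(z)\,dz\,d\tau .
\]
By {\bf[H1]} and {\bf[H2]}, $\E|Y_t^{\tau,z}-Y_t^0|^2\le Cz^2$ for $t\le h$. Together with {\bf[H4]}, this gives
\[
\E|Y_h^{\tau,z}-Y_h^0-c_1(Y_\tau^0)z|\le C(|z|\sqrt h+z^2)\le Cu^2 .
\]
Since $w$ is Lipschitz, replacing $Y_h^{\tau,z}$ by $Y_h^0+c_1(Y^0_\tau)z$ changes the integral by at most $Chu^2$. Replacing $f$ by $f_\circ$ changes it by at most $Chu^\nu$.

Now $|c_1|\ge C_0^{-1}$ and $\int w=0$, so
\[
\int_{|z|\le\bar u}w\Bigl(\frac{Y_h^0-x+c_1(Y_\tau^0)z}u\Bigr)dz=0\qquad\text{if }|Y_h^0-x|\le u .
\]
The event $|Y_h^0-x|>u$ has probability at most $e^{\lambda_fh}P(\Omega_i^c\mid\mathcal F_{t_{i-1}})$. Hence $\E|\E[\chi_i\mid\mathcal F_{t_{i-1}}]|\le Chu^\nu$. Splitting off the martingale part, we obtain $\E|\sum_i\chi_i|\le C(Tu^\nu+\sqrt{Tu})$, and \eqref{reduce} gives the inequality.

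The remaining assertions hold because $N_T$ is Poisson with mean $\lambda_fT$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{lower}}
\begin{proof}
(i) There is $\kappa>0$ such that $\bb_n\ge\kappa$ for infinitely many $n$. Among these choose $n_1<n_2<\cdots$ so sparse that $r_j=\eta_\kappa T_{n_j}^{-1/(2\nu)}$ and $m_j=T_{n_j}^{-1/2}$ satisfy \eqref{sparse}. Put
\[
f_\omega=\phi+\sum_j\omega_jm_jG_j ,
\]
which lies in $\mathscr S_\nu$ by \eqref{member}. Proposition~\ref{hide} gives
\begin{equation}\label{close}
\sup_\omega\bigl\|P^{n_j}_{f_{\omega^{j,1}}}-P^{n_j}_{f_{\omega^{j,0}}}\bigr\|\to0 .
\end{equation}
After a change of sign if necessary, and with $n_1$ large enough, there is $c_2>0$ such that
\begin{equation}\label{gap}
\vartheta(f_{\omega^{j,1}})-\vartheta(f_{\omega^{j,0}})\ge c_2m_j\qquad\text{for all }j\text{ and }\omega .
\end{equation}
For the intensity this is clear. For the other functional, the difference equals $m_j\{\int\psi G_j-\vartheta(f_{\omega^{j,0}})\}/\lambda_{f_{\omega^{j,1}}}$, and the expression in braces is uniformly close to $\psi(0)-\int\psi\phi\neq0$.

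Suppose that $\sqrt T(\tilde\vartheta_n-\vartheta(f_\omega))$ converges in distribution under $f_\omega$ for every $\omega$. Then
\[
A_j(\omega,y):=\E_{f_\omega}\arctan\bigl\{T_{n_j}^{1/2}(\tilde\vartheta_{n_j}-\vartheta(f_\omega))+y\bigr\}
\]
converges to a limit $A(\omega,y)$ which is strictly increasing in $y$. By \eqref{close} and \eqref{gap},
\[
A_j(\omega^{j,1},c_2)\le A_j(\omega^{j,0},0)+o(1)
\]
uniformly in $\omega$. For $e=0,1$, dominated convergence and Bessel's inequality for the orthonormal system $(2\omega_j-1)_j$ show that
\[
\int A_j(\omega^{j,e},y)\,d\omega=2\int\one_{\{\omega_j=e\}}A_j(\omega,y)\,d\omega\to\int A(\omega,y)\,d\omega .
\]
Thus $\int A(\omega,c_2)d\omega\le\int A(\omega,0)d\omega$, which contradicts strict monotonicity.

(ii) For each $j$ choose $\kappa(j)$ with $\eta_{\kappa(j)}^\nu\ge j$. Infinitely many $n$ satisfy $\bb_n\ge\kappa(j)$. By Proposition~\ref{hide} with $v=j$, we can choose $n_j$ among them so that
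\[
r_j=\eta_{\kappa(j)}T_{n_j}^{-1/(2\nu)},\qquad m_j=jT_{n_j}^{-1/2}\le r_j^\nu
\]
satisfy \eqref{sparse}, \eqref{close} and \eqref{gap}. Let $p_j(\omega)$ be the probability under $f_\omega$ that $|\tilde\vartheta_{n_j}-\vartheta(f_\omega)|\ge c_2m_j/2$. By \eqref{close} and \eqref{gap}, $p_j(\omega^{j,0})+p_j(\omega^{j,1})\ge1-o(1)$ uniformly. Hence $\int p_jd\omega\ge1/2-o(1)$. By Fatou's lemma, $\limsup_jp_j(\omega)\ge1/2$ for some $\omega$. Since $T_{n_j}^{1/2}m_j=j$, tightness fails under this $f_\omega$.
\end{proof}

\subsection{Proofs for Section~\ref{s4}}
\subsubsection{Proof of Theorem~\ref{testupper}}
\begin{proof}
For large $n$, the densities $\lambda_n(v)F$ lie in one class $\mathscr F_\nu(K)$. Theorem~\ref{upper} therefore gives $\sqrt T(\check\lambda_n-\lambda_0)\dto N(v,\lambda_0)$, and Taylor's formula gives $\Lambda_n=T(\check\lambda_n-\lambda_0)^2/\lambda_0+o_p(1)$. Under a fixed alternative, $\Lambda_n/T\pto2\{\lambda\log(\lambda/\lambda_0)-\lambda+\lambda_0\}>0$.
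\end{proof}

\subsubsection{Proof of Theorem~\ref{testlower}}
\begin{proof}
Take $\kappa>0$ and indices $n_j$ with $\bb_{n_j}\ge\kappa$. Let $\lambda_j^-<\lambda_j^+$ be the numbers $\lambda_0$ and $\lambda_{n_j}(v)$ in increasing order. Choose the $n_j$ so large and sparse that $r_j=\eta_\kappa T_{n_j}^{-1/(2\nu)}$ and $m_j=1-\lambda_j^-/\lambda_j^+$ satisfy \eqref{sparse}. Define
\[
\Pi_j=\prod_{k>j}(1-\omega_km_k),\qquad F_\omega=\Pi_0\phi+\sum_{j\ge1}\omega_jm_j\Pi_jG_j .
\]
Since $\Pi_j-\Pi_{j-1}=\omega_jm_j\Pi_j$ and $\Pi_j\to1$, the function $F_\omega$ is a probability density. It lies in $\mathscr S_\nu$ by \eqref{member}.

Changing $\omega_j$ from $0$ to $1$ multiplies $\Pi_i$ by $1-m_j$ for $i<j$, and leaves $\Pi_i$ unchanged for $i\ge j$. Therefore
\[
\lambda_j^+F_{\omega^{j,1}}-\lambda_j^-F_{\omega^{j,0}}=\lambda_j^+m_j\Bigl(\Pi_jG_j+\sum_{i>j}\omega_im_i\Pi_iG_i\Bigr).
\]
This function is nonnegative, is supported in $\{|z|\le r_j\}$, and has mass $|v|T_{n_j}^{-1/2}$.

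Let $s_j(\omega)$ and $p_j(\omega)$ be the expectations of $\Phi_{n_j}$ under $\lambda_0F_\omega$ and $\lambda_{n_j}(v)F_\omega$, respectively. Put $e=\one_{\{v>0\}}$. Proposition~\ref{hide} shows that $p_j(\omega^{j,e})\le s_j(\omega^{j,1-e})+o(1)$ uniformly in $\omega$. Consequently
\[
\int\one_{\{\omega_j=e\}}(p_j(\omega)-\varepsilon)_+\,d\omega\le\int(s_j(\omega)-\varepsilon)_+\,d\omega+o(1)\to0,
\]
by the level assumption and dominated convergence. Along some deterministic subsequence, the integrand on the left tends to zero for almost every $\omega$. For almost every $\omega$, we also have $\omega_j=e$ infinitely often along that subsequence. Hence $\liminf_jp_j(\omega)\le\varepsilon$ for almost every $\omega$.
\end{proof}

\subsection{Proofs for Section~\ref{s5}}
\subsubsection{Preliminary results}
Put
\[
\xi_i=\alpha\int_{t_{i-1}}^{t_i}e^{-\beta(t_i-s)}dW_s,\qquad\Xi_i=(e^{-\beta h}-1)X_{t_{i-1}}+\xi_i .
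\]
The $\xi_i$ are independent $N(0,\sigma_h^2)$ variables, with $\sigma_h^2\le\alpha^2h$ and $\sigma_h^2=\alpha^2h+O(h^2)$. The increment $\Delta X_i$ equals $\Xi_i$ plus a term $e^{-\beta(t_i-\tau)}z$ for each jump $(\tau,z)$ in the interval.

From now on, $u$ is any sequence with $4\alpha\sqrt{h\log(1/h)}\le u\to0$. Then $P(|\Xi_i|>u)+P(J_i\ge2)\le Ch^2$. Since $nh^2\to0$, with probability tending to one we have, for all $i\le n$,
\begin{equation}\label{filter}
J_i\le1,\qquad\one_{\{|\Delta X_i|\le u\}}=\one_{\{J_i=0\}}+M_i,\qquad\text{where }M_i=\one_{\{J_i=1,\,|\Delta X_i|\le u\}} .
\end{equation}
The process is ergodic \citep{Mas}, and $\E|X_t-X_s|^2\le C|t-s|$. Hence $n^{-1}\sum_iX_{t_{i-1}}^k\pto\mu_k$ for $k=0,1,2$. For bounded measurable $\psi$ on $[-1,1]$ and $k=0,1$, define
\[
\Sigma_k(\psi)=\sum_iX_{t_{i-1}}^k\psi(\Delta X_i/u)M_i,\qquad\Gamma(\psi)=f_+\int_0^1\psi+f_-\int_{-1}^0\psi .
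\]

\begin{lemma}\label{missed}
We have $\E|\Sigma_k(\psi)|\le CTu$. If $Tu\to\infty$, then $\Sigma_k(\psi)/(Tu)\pto\mu_k\Gamma(\psi)$. If $Tu\to A<\infty$, then for all real $s$,
\[
\E[e^{\mathrm is\Sigma_0(\psi)}\mid W]\pto\exp\{A\Gamma(e^{\mathrm is\psi}-1)\}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal G_{i}$ be generated by $X_0$, the whole path of $W$, and $p$ up to time $t_i$. Integrating over the time and the mark of the jump, we obtain
\[
\E[\psi(\Delta X_i/u)M_i\mid\mathcal G_{i-1}]=ue^{-\lambda h}\int_{-1}^1\psi(y)\int_0^he^{\beta t}f\bigl(e^{\beta t}(uy-\Xi_i)\bigr)dt\,dy=:hu\{\Gamma(\psi)+e_i\}.
\]
The $e_i$ are uniformly bounded and identically distributed. They tend to zero in probability because $u\to0$ and $\Xi_i/u\pto0$. This gives the first claim. It also gives the second, since the martingale part of $\Sigma_k(\psi)$ has variance at most $CTu$.

For the third claim, apply the identity to $e^{\mathrm is\psi}-1$ and condition successively. For large $n$ this yields
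\[
\E\bigl|\E[e^{\mathrm is\Sigma_0(\psi)}\mid W]-\{1+hu\Gamma(e^{\mathrm is\psi}-1)\}^n\bigr|\le Tu\,\E|e_1|\to0 .\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{OU}}
\begin{proof}
Put
\[
\zeta_1=\frac1{\sqrt n}\sum_i\frac{\xi_i^2-\sigma_h^2}h,\qquad\zeta_2=\frac{N_T-\lambda T}{\sqrt T},\qquad\zeta_3=\frac1{\sqrt T}\sum_iX_{t_{i-1}}\xi_i .
\]
These are sums of conditionally uncorrelated martingale differences, and the sums of their fourth moments tend to zero. By the martingale central limit theorem,
\[
(\zeta_1,\zeta_2,\zeta_3)\dto N\bigl(0,\mathrm{diag}(2\alpha^4,\lambda,\alpha^2\mu_2)\bigr).
\]
Expanding $\Xi_i$, and using that $J_i$ is independent of $(X_{t_{i-1}},\xi_i)$, we find
\begin{align*}
n^{-1/2}\sum_i(\Xi_i^2/h-\alpha^2)\one_{\{J_i=0\}}&=\zeta_1+O_p(\sqrt h+\sqrt nh),\\
T^{-1/2}\sum_iX_{t_{i-1}}(\Xi_i+\beta hX_{t_{i-1}})\one_{\{J_i=0\}}&=\zeta_3+O_p(\sqrt h+\sqrt Th).
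\end{align*}
Also $\sum_i(1+X_{t_{i-1}}^2)J_i=O_p(T)$. Inserting \eqref{filter}, with $u=u_1,u_2,u_3$ in the three lines respectively, we therefore get
\begin{align}
\sqrt n(\check\alpha_n^2-\alpha^2)&=(1+o_p(1))\Bigl[\zeta_1+\frac{u^2}{h\sqrt n}\Bigl\{\Sigma_0(y^2)-\frac{\alpha^2h}{u^2}\Sigma_0(1)\Bigr\}+o_p(1)\Bigr],\label{e1}\\
\sqrt T(\check\lambda_n-\lambda)&=\zeta_2-T^{-1/2}\Sigma_0(1)+o_p(1),\label{e2}\\
\sqrt T(\check\beta_n-\beta)&=-(\mu_2^{-1}+o_p(1))\bigl[\zeta_3+uT^{-1/2}\Sigma_1(y)+o_p(1)\bigr].\label{e3}
\end{align}
By passing to subsequences, we may assume that the deterministic sequences below converge in $[0,\infty]$.

{\bf Proof of (ii) and (iii).} The middle term of \eqref{e2} is $O_p(\sqrt Tu)$. If $\sqrt Tu$ has a positive limit, then $Tu\to\infty$. By Lemma~\ref{missed}, the term is then $-\sqrt Tu\,(f_++f_-+o_p(1))$, so the limit is shifted or tightness fails. The same argument applies to \eqref{e3}. Its middle term is $O_p(\sqrt Tu^2)$, and equals $\sqrt Tu^2\{\mu_1(f_+-f_-)/2+o_p(1)\}$ when $\sqrt Tu^2$ has a positive limit.

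{\bf Proof of (i) and (v).} Let $A_n=Tu\to A$ and $B_n=\sqrt nu^3\to B$. In \eqref{e1} the factor $u^2/(h\sqrt n)$ equals $B_n/A_n$, and $h/u^2\to0$. Call the middle term $\mathcal R_n$. Lemma~\ref{missed} covers each case.
\begin{itemize}
\item If $A=0$, all $M_i$ vanish with probability tending to one, and so does $\mathcal R_n$.
\item If $B=0$, then $\mathcal R_n=O_p(B_n)\pto0$.
\item If $A=\infty$ and $B>0$, then $\mathcal R_n/B_n\pto(f_++f_-)/3>0$.
\item If $0<A<\infty$ and $B>0$, then $(\zeta_1,A_n\mathcal R_n/B_n)\dto(\mathcal Z,\sum_{k\le\mathcal N}\mathcal U_k^2)$, where $\mathcal N$ has mean $A(f_++f_-)$. The two components are independent because $\zeta_1$ is a function of $W$.
\end{itemize}
In the last two cases, \eqref{e1} has a limit with positive mean if $B<\infty$, and is not tight if $B=\infty$. This proves (i). In (v) we have $A_n=B_n=1$.

{\bf Proof of (iv).} Joint convergence follows from \eqref{e1}--\eqref{e3}. Let $\tilde\beta_n$ be the drift estimator with threshold $u_1$. For large $n$ we have $Tu_1^4\le\min\{Tu_1,nu_1^6\}\to0$, so \eqref{e3} gives $\sqrt T(\tilde\beta_n-\check\beta_n)\pto0$. Put $Q_n=h\sum_iX_{t_{i-1}}^2I_{i1}=T(\mu_2+o_p(1))$ and $\varrho_n=\check\alpha_n^2/\alpha^2$. Completing the square, the continuous part of the statistic equals
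\[
n_1(\varrho_n-1-\log\varrho_n)+\frac{Q_n(\tilde\beta_n-\beta)^2}{\alpha^2}-\frac{Q_n(\check\beta_n-\tilde\beta_n)^2}{\check\alpha_n^2}+Q_n\tilde\beta_n^2\Bigl(\frac1{\check\alpha_n^2}-\frac1{\alpha^2}\Bigr).
\]
The third term is $o_p(1)$, and the fourth is $O_p(T/\sqrt n)=o_p(1)$. Adding the jump part, the statistic becomes
\[
\frac{\zeta_1^2}{2\alpha^4}+\frac{\zeta_2^2}\lambda+\frac{\zeta_3^2}{\alpha^2\mu_2}+o_p(1)\dto\chi_3^2 .\qedhere
\]
\end{proof}

\subsubsection{Proof of Corollary~\ref{range}}
\begin{proof}
We use two results of NKU, both valid under the assumptions named in the corollary. Their Theorem~3.2 gives the normal limit under \eqref{NKUrange}. Their Proposition~6.2, with the moment assumption [A3], gives
\[
P(D_1h^{\rho'}<|\Delta X_i|\le D_1h^{\rho_1})\le Ch^{1+\rho_1}\qquad(0<\rho'<1/2).
\]

Assume \eqref{exact}. If $\rho_1<\delta$, then $\delta>\rho_1\ge(1+\delta)/6$. This forces $\delta>1/5$ and $\rho_1>1/5$, so \eqref{NKUrange} holds. If $\rho_1\ge\delta$, take $\rho'\in(\rho_1\vee\frac13,\frac12)$. The estimators with exponents $\rho_1$ and $\rho'$ coincide outside an event of probability at most $Cnh^{1+\rho_1}\to0$, and $\rho'$ satisfies \eqref{NKUrange}.

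Conversely, suppose that one inequality in \eqref{exact} fails. It still fails with some $\delta'\in(0,\delta)$ in place of $\delta$. Take $h=n^{-1/(1+\delta')}$, which satisfies [B3], and satisfies [B2] with $\varepsilon_n=1/\log n$. The L\'evy-OU model with the density \eqref{kou}, and with $(\alpha,\beta,\lambda)$ interior to a compact box in $(0,\infty)^3$, satisfies [A1]--[A12] and [A13]-(i). Indeed, the coefficients are those of the example of NKU, and $\log F$ is linear on each component of $E$. Their estimators are the projections of ours onto the box. Up to constant factors,
\[
Tu_1=h^{\rho_1-\delta'},\qquad nu_1^6=h^{6\rho_1-1-\delta'},\qquad Tu_2^2=h^{2\rho_2-\delta'},\qquad Tu_3^4=h^{4\rho_3-\delta'} .
\]
Thus one of the conditions in Theorem~\ref{OU}(i)--(iii) fails, and the normal limit fails with it.
\end{proof}

\end{document}
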